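# When can the O'Hara–Pillay–Xu condition be made pointwise? Extragradient, hybrid and Halpern methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for nonexpansive mappings $S_1,S_2,\dots$ with a common fixed point assume that, for each $i$, $S_nx-S_iS_nx\to0$ uniformly on bounded sets. We ask whether pointwise convergence is enough in a Hilbert space. For extragradient and hybrid schemes applied to solvable common solution problems, it is enough if the $S_n$ are convex combinations of powers of one nonexpansive mapping with a fixed point, or if they are firmly nonexpansive. It is not enough for $\kappa$-averaged mappings with any $\kappa>1/2$, and for the pure fixed point problem we determine the worst possible error. For nonexpansive semigroups with a common fixed point we prove a uniformity principle: if all orbits converge weakly, then a weakly compact set without common fixed points is visited a uniformly bounded number of times, counting visits separated by a fixed time. Consequently, for a nonexpansive mapping with a fixed point, Halpern's iteration converges strongly for all anchors and all weights with $\alpha_n\to0$, $\sum\alpha_n=\infty$ if and only if the mapping is weakly asymptotically regular.

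**Keywords:** Nonexpansive mapping, Extragradient method, Hybrid method, Halpern iteration, Asymptotic regularity, Blum–Hanson theorem

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $A,B:C\to H$, the solution sets of the generalized equilibrium problem and of the variational inequality are

$$GEP(F,B)=\{x\in C: F(x,y)+\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\},$$

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

For a sequence $\mathcal S=\{S_n\}$ of nonexpansive self-mappings of $C$, put $\operatorname{Fix}(\mathcal S)=\bigcap_i\operatorname{Fix}(S_i)$. Peng [1] studied the problem of finding a point of

$$\Omega=\operatorname{Fix}(\mathcal S)\cap VI(C,A)\cap GEP(F,B).$$

With $J_r$ the resolvent of $F$, one starts from $x_1\in C$ and computes

$$
\begin{aligned}
u_n&=J_{r_n}(x_n-r_nBx_n), & y_n&=P_C(u_n-\lambda_nAu_n),\\
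v_n&=P_C(u_n-\lambda_nAy_n), & z_n&=\beta_nx_n+(1-\beta_n)S_nv_n .
\end{aligned}
$$

The extragradient scheme of [1, Theorem 3.2] continues with

$$x_{n+1}=z_n. \tag{1.1}$$

The hybrid scheme of [1, Theorem 4.3], which is the basic case of [1, Theorem 3.1], continues with

$$x_{n+1}=P_{C_n\cap Q_n}x_1, \tag{1.2}$$

where $C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\}$ and $Q_n=\{z\in C:\langle x_n-z,x_1-x_n\rangle\ge0\}$. Peng obtained weak convergence of (1.1) and strong convergence of (1.2) under the hypothesis

$$\lim_{n\to\infty}\sup_{x\in K}\|S_nx-S_iS_nx\|=0\quad\text{for every } i \text{ and every bounded } K\subset C. \tag{U}$$

He also verified (U) for the Cesàro means of a nonexpansive mapping with a fixed point.

Condition (U) comes from O'Hara, Pillay and Xu [2]. They used it to prove strong convergence of the Halpern iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n$ when

$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.3}$$

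Its counterpart for semigroups is uniform asymptotic regularity. That hypothesis is used by Domínguez Benavides, López Acedo and Xu [3], Aleyner and Censor [4], and López Acedo and Suzuki [5].

For a single mapping, Halpern [6] showed that (1.3) is necessary for convergence in general, and Wittmann [7] proved convergence when also $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Condition (1.3) alone is not sufficient [8]. Chidume and Chidume [9] and Suzuki [10] proved that it suffices for averaged mappings, and Saejung [11] extended this to strongly nonexpansive mappings.

The supremum in (U) is there because the condition has to be applied at points that move with $n$. Can it be dropped? That is, do the convergence theorems remain true under

$$\lim_{n\to\infty}\|S_nx-S_iS_nx\|=0\quad\text{for every } i \text{ and every } x\in C\,? \tag{P}$$

In finite dimensions, (P) and (U) are equivalent by equicontinuity. In infinite dimensions, the usual proofs pass from $\|x_n-S_nx_n\|\to0$ to $\|x_n-S_ix_n\|\to0$. This implication is also the content of the NST condition (see [12]), and it is false under (P), as Example 4.1 shows.

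We answer the question as follows, assuming that the relevant solution sets are nonempty.

- For semigroups, weak convergence of each orbit already forces a uniform bound on the visits of all orbits to a weakly compact set without common fixed points (Theorem 3.1). Weak convergence of the orbits is then necessary and sufficient for all the associated Halpern iterations to converge to the nearest common fixed point (Theorem 3.2).
- For arbitrary means of one nonexpansive mapping, and for firmly nonexpansive mappings, (P) can replace (U) in (1.1) and (1.2) (Theorem 3.3).
- For $\kappa$-averaged mappings with $\kappa>1/2$, it cannot. In the pure fixed point problem, the worst relative errors of weak cluster points of (1.1) and (1.2) are exactly $\sqrt{1-1/(2\kappa)}$ and $1-1/(2\kappa)$ (Theorem 3.4).

Theorem 3.1 is a nonlinear version of the Blum–Hanson theorem [13] for Hilbert space contractions, which is due to Akcoglu and Sucheston [14] and Jones and Kuftinec [15]. The usual form of that theorem asserts norm convergence of means, and it fails for nonlinear mappings, even firmly nonexpansive ones [16]. Our result shows that its dual form survives.

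## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. If $x_n\rightharpoonup w$, then for every $y\in H$,

$$\|x_n-y\|^2-\|x_n-w\|^2\to\|w-y\|^2. \tag{2.1}$$

For $0<\kappa\le1$, a mapping $S$ is *$\kappa$-averaged* if $S=(1-\kappa)I+\kappa N$ with $N:C\to H$ nonexpansive. Equivalently,

$$\|Sx-Sy\|^2+\frac{1-\kappa}{\kappa}\|(x-Sx)-(y-Sy)\|^2\le\|x-y\|^2. \tag{2.2}$$

The cases $\kappa=1$ and $\kappa=1/2$ are the nonexpansive and the firmly nonexpansive mappings.

Let $\mathbb T$ be $\{0,1,2,\dots\}$ or $[0,\infty)$. A *nonexpansive semigroup* is a family $\mathcal T=\{T(t):t\in\mathbb T\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$ and $T(s+t)=T(s)T(t)$. No continuity in $t$ is required. Its set of common fixed points is $\operatorname{Fix}(\mathcal T)$.

**Lemma 2.1.** (See [17] for (i) and (ii), and [18] for (iii).) Let $T:C\to C$ be nonexpansive.

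(i) If $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $Tw=w$.

(ii) Let $D\ne\emptyset$. If $\|x_n-q\|$ converges for every $q\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly. The same holds for families indexed by $t\to\infty$.

(iii) If $\operatorname{Fix}(T)\neq\emptyset$, then $\frac1m\sum_{j<m}T^jx$ converges weakly to a fixed point for every $x\in C$.

Suppose that $\operatorname{Fix}(\mathcal T)\ne\emptyset$. If $T(t)x\rightharpoonup z$, then $\limsup_t\|T(t)x-T(s)z\|\le\limsup_t\|T(t)x-z\|$, so $T(s)z=z$ by (2.1). Together with (ii), this shows that *an orbit converges weakly if and only if all its weak cluster points are common fixed points*.

For $u\in C$, $p=P_{\operatorname{Fix}(\mathcal T)}u$ and $R,\varepsilon>0$, the set

$$K(u,R,\varepsilon)=\{y\in C:\|y-p\|\le R,\ \langle u-p,y-p\rangle\ge\varepsilon\} \tag{2.3}$$

is weakly compact and disjoint from $\operatorname{Fix}(\mathcal T)$.

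**Lemma 2.2.** Let $S=\sum_k\mu_kU_k$ be a finite or countable convex combination of nonexpansive self-mappings of $C$ with a common fixed point $p$. Then

$$\sum_k\mu_k\|x-U_kx\|^2\le2\|x-p\|\,\|x-Sx\|\qquad(x\in C).$$

**Proof.** The inequality $\|U_kx-p\|\le\|x-p\|$ is equivalent to $\|x-U_kx\|^2\le2\langle x-U_kx,x-p\rangle$. Sum with the weights $\mu_k$. ∎

For (1.1) and (1.2) we make the following *standing assumptions*.

- The bifunction satisfies $F(x,x)=0$, $F(x,y)+F(y,x)\le0$ and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, and each $F(x,\cdot)$ is convex and lower semicontinuous.
- $A$ is monotone and $L$-Lipschitz, $B$ is $\nu$-inverse-strongly monotone, and $\Omega\neq\emptyset$.
- The sequences $\{\lambda_n\}$, $\{r_n\}$, $\{\beta_n\}$ lie in compact subsets of $(0,1/L)$, $(0,2\nu)$, $(0,1)$, respectively.

The resolvent $J_rx$ is the unique $z\in C$ with $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. It is firmly nonexpansive [19]. The next lemma collects the standard part of the convergence proofs, which uses neither (U) nor (P).

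**Lemma 2.3.** Under the standing assumptions, both schemes are well defined and bounded, $\|x_n-S_nx_n\|\to0$, and all weak cluster points of $\{x_n\}$ lie in $VI(C,A)\cap GEP(F,B)$. For (1.1), $\|x_n-q\|$ is nonincreasing for every $q\in\Omega$. For (1.2),

$$\|x_n-q\|^2+\|x_n-x_1\|^2\le\|x_1-q\|^2\qquad(q\in\Omega). \tag{2.4}$$

**Proof.** Let $q\in\Omega$. The mappings $J_{r_n}(I-r_nB)$ fix $q$ and are averaged with a common constant less than $1$. The usual extragradient estimate is

$$\|v_n-q\|^2\le\|u_n-q\|^2-(1-\lambda_nL)\big(\|u_n-y_n\|^2+\|y_n-v_n\|^2\big).$$

Hence $\|z_n-q\|^2\le\|x_n-q\|^2-cD_n$ for some $c>0$, where

$$D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-v_n\|^2+\|x_n-S_nv_n\|^2.$$

For (1.1), this gives the stated monotonicity and $D_n\to0$.

For (1.2), it gives $\Omega\subset C_n$, and then $\Omega\subset Q_n$ by induction. Since $x_n=P_{Q_n}x_1$ and $x_{n+1}\in Q_n$, we obtain (2.4) and

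$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2\to0.$$

As $x_{n+1}\in C_n$, we have $\|z_n-x_n\|\le2\|x_{n+1}-x_n\|$, so again $D_n\to0$.

In both cases $\|x_n-S_nx_n\|\to0$. The assertion about cluster points is derived from boundedness and $D_n\to0$ in the proof of [1, Theorem 3.1]. ∎

Let $\mathcal U$ be an ultrafilter on a set $I$. The ultrapower $H_{\mathcal U}$ is the Hilbert space of bounded families $(x_i)_{i\in I}$ in $H$, modulo null families, with inner product $\lim_{\mathcal U}\langle x_i,y_i\rangle$. It contains $H$ as the constant families. The orthogonal projection $P:H_{\mathcal U}\to H$ sends a family to its weak limit along $\mathcal U$.

Given a semigroup $\mathcal T$, consider the functions

$$\phi(y)=\|y-q\|\quad(q\in\operatorname{Fix}(\mathcal T)),\qquad \phi(y)=\|y-T(t)y\|\quad(t\in\mathbb T). \tag{2.5}$$

They are Lipschitz and nonincreasing along orbits. We call a bounded family $(x_i)$ in $C$ *stationary* along $\mathcal U$ if $\lim_{\mathcal U}\phi(T(s)x_i)=\lim_{\mathcal U}\phi(x_i)$ for all these $\phi$ and all $s\in\mathbb T$.

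**Lemma 2.4.** Let $\operatorname{Fix}(\mathcal T)\neq\emptyset$ and let $(x_i)$ be stationary along $\mathcal U$. Put

$$X_t=(T(t)x_i)_i\in H_{\mathcal U},\qquad w_t=PX_t\in C,\qquad \sigma_t=\|X_t-w_t\|.$$

(a) The numbers $\sigma_t$ decrease to a limit $\sigma$, and for all $s,t\in\mathbb T$,

$$\|T(t)w_s-w_{s+t}\|\le\varepsilon_s:=(\sigma_s^2-\sigma^2)^{1/2}.$$

(b) For $z\in\operatorname{Fix}(\mathcal T)$, there are linear isometries $V(s)$ of $\overline{\operatorname{span}}\{X_t-z:t\in\mathbb T\}$ into itself with $V(s)(X_t-z)=X_{s+t}-z$.

(c) For $z\in\operatorname{Fix}(\mathcal T)$, the number $\rho=\|X_t-z\|$ does not depend on $t$, and $\|w_t-z\|$ is nondecreasing and at most $\rho$. If $\rho\le\sigma$, then $w_0=z$.

**Proof.** Since $X_{s+t}-w_{s+t}\perp H$,

$$\sigma_{s+t}^2+\|w_{s+t}-T(t)w_s\|^2=\|X_{s+t}-T(t)w_s\|^2\le\|X_s-w_s\|^2=\sigma_s^2.$$

This proves (a). By stationarity, $\|X_{s+t}-z\|$ and $\|X_{s+t}-X_{s+t'}\|$ do not depend on $s$. By polarization, neither does $\langle X_{s+t}-z,X_{s+t'}-z\rangle$, which gives (b). Part (c) follows from $\rho^2=\sigma_t^2+\|w_t-z\|^2$. ∎

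## 3. The main results

We begin with the uniformity principle. A set of times is *$\tau$-separated* if any two of its elements differ by at least $\tau$. For the powers of one mapping, one may take $\tau=1$ and count all visits.

**Theorem 3.1.** Let $\mathcal T$ be a nonexpansive semigroup on $C$ with $\operatorname{Fix}(\mathcal T)\ne\emptyset$. The following are equivalent.

(i) For every $x\in C$, the orbit $T(t)x$ converges weakly as $t\to\infty$.

(ii) For every weakly compact $K\subset C$ disjoint from $\operatorname{Fix}(\mathcal T)$ and every $\tau>0$, there is $N$ such that, for all $x\in C$, every $\tau$-separated subset of $\{t:T(t)x\in K\}$ has at most $N$ elements.

**Proof.** If an orbit has a weak cluster point $u\notin\operatorname{Fix}(\mathcal T)$, it visits some set $K(u,R,\varepsilon)$ at arbitrarily large times. Thus (ii) implies (i).

Assume (i), and suppose that (ii) fails for some $K$ and $\tau$.

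*Step 1: a stationary family.* Call $D\subset K$ *small* if a bound $N$ as in (ii) exists for $D$. Subsets and finite unions of small sets are small, and $K$ is not small. Hence there is an ultrafilter $\mathcal U$ on $K$ that contains no small set.

We claim that the family $(y)_{y\in K}$ is stationary along $\mathcal U$. Otherwise, there are a function $\phi$ from (2.5), a time $s$ and a number $a$ such that

$$D=\{y\in K:\phi(T(s)y)<a<\phi(y)\}\in\mathcal U.$$

Since $\phi$ is nonincreasing along orbits, no orbit lies in $D$ at two times that differ by $s$ or more. So $D$ is small, a contradiction.

We now use the notation of Lemma 2.4. Since $K$ is weakly compact, $w_0\in K$.

*Step 2: $w_t$ converges weakly to some $z\in\operatorname{Fix}(\mathcal T)$.* By (i), for each $s$ the orbit $T(t)w_s$ converges weakly to a common fixed point. By Lemma 2.4(a), every weak cluster point of the bounded family $\{w_t\}$ lies within $\varepsilon_s$ of that point. Since $\varepsilon_s\to0$, there is only one cluster point, and it belongs to the closed set $\operatorname{Fix}(\mathcal T)$.

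*Step 3: there are numbers $\eta_m\to0$ such that*

$$\Big\|\frac1m\sum_{l=1}^m w_{s_l}-z\Big\|\le\eta_m\quad\text{for all }\tau\text{-separated } s_1<\dots<s_m. \tag{3.1}$$

Put $\xi_t=X_t-z$ and $G=\overline{\operatorname{span}}\{\xi_t\}$, and let $V(s)$ be the isometries of Lemma 2.4(b). Consider the closed subspace

$$G_0=\{g\in G:\langle\xi_t,g\rangle\to0\text{ as }t\to\infty\}.$$

For $t\ge s$,

$$\langle\xi_t,V(s)g\rangle=\langle\xi_{t-s},g\rangle,\qquad\langle\xi_t,V(s)^*g\rangle=\langle\xi_{t+s},g\rangle.$$

So $G_0$ is invariant under $V(s)$ and $V(s)^*$, and the projection of $G$ onto $G_0$ commutes with $V(s)$. Let $\zeta_t$ be the projection of $\xi_t$ onto $G_0$. Then $\zeta_{s+t}=V(s)\zeta_t$, and

$$\langle\zeta_{s+t},\zeta_s\rangle=\langle\zeta_t,\zeta_0\rangle=\langle\xi_t,\zeta_0\rangle=:\gamma(t)\to0.$$

For $h\in H$, Step 2 gives $\langle\xi_t,h\rangle=\langle w_t-z,h\rangle\to0$. Thus the projection of $h$ onto $G$ lies in $G_0$, and so $\langle\xi_t-\zeta_t,h\rangle=0$. This means that $w_t-z=P\zeta_t$. Consequently,

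$$\Big\|\frac1m\sum_{l} w_{s_l}-z\Big\|^2\le\Big\|\frac1m\sum_l\zeta_{s_l}\Big\|^2=\frac1{m^2}\sum_{l,l'}\gamma(|s_l-s_{l'}|)\le\frac2m\sum_{k=0}^{m-1}\sup_{t\ge k\tau}|\gamma(t)|.$$

The last expression tends to $0$, which proves (3.1).

*Step 4: conclusion.* Let $\rho=\|X_0-z\|$. Fix $s\in\mathbb T$, $\delta>0$ and $m\ge1$. The set

$$D=\{y\in K:\|T(s)y-w_s\|<\sigma_s+\delta,\ \ \|T(s)y-z\|>\rho-\delta\}$$

belongs to $\mathcal U$, so it is not small. Choose $x\in C$ and $\tau$-separated times $t_1<\dots<t_m$ with $T(t_l)x\in D$ for all $l$. Put $y=T(s+t_m)x$. For each $l$,

$$\|y-w_{s+t_m-t_l}\|\le\|y-T(t_m-t_l)w_s\|+\varepsilon_s\le\|T(s+t_l)x-w_s\|+\varepsilon_s<\sigma_s+\delta+\varepsilon_s.$$

Averaging over $l$ and using (3.1), we get

$$\rho-\delta<\|y-z\|\le\sigma_s+\delta+\varepsilon_s+\eta_m.$$

Let $m\to\infty$, $\delta\to0$ and $s\to\infty$. Then $\rho\le\sigma$, so $w_0=z$ by Lemma 2.4(c). This is impossible, because $w_0\in K$ and $z\in\operatorname{Fix}(\mathcal T)$. ∎

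The next theorem identifies the exact replacement for uniform asymptotic regularity in Halpern's iteration.

**Theorem 3.2.** Let $\mathcal T$ be a nonexpansive semigroup on $C$ with $\operatorname{Fix}(\mathcal T)\ne\emptyset$. For $u,x_1\in C$, $t_n\in\mathbb T$ and $\{\alpha_n\}$ satisfying (1.3), let

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T(t_n)x_n. \tag{3.2}$$

(a) If every orbit converges weakly and $\inf_nt_n>0$, then $x_n\to P_{\operatorname{Fix}(\mathcal T)}u$.

(b) If some orbit does not converge weakly, there are $u$ and $t_n\to\infty$ such that no choice of $x_1$ and $\{\alpha_n\}$ makes $\{x_n\}$ converge strongly to a common fixed point.

(c) If some orbit does not converge weakly and $\mathbb T=\{0,1,\dots\}$, there are $u$ and $\{\alpha_n\}\subset(0,1)$ satisfying (1.3) such that, with $t_n\equiv1$, the sequence $\{x_n\}$ does not converge strongly for any $x_1$.

**Proof.** (a) Put $p=P_{\operatorname{Fix}(\mathcal T)}u$ and choose $R>\max\{\|x_1-p\|,\|u-p\|\}$. By induction, $\|x_n-p\|\le R$. Hence

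$$\|x_{n+1}-T(t_n)x_n\|\le2R\alpha_n. \tag{3.3}$$

Put $a_n=\|x_n-p\|^2$ and $b_n=\max\{0,\langle u-p,x_{n+1}-p\rangle\}\le R^2$. The inequality $\|y+h\|^2\le\|y\|^2+2\langle h,y+h\rangle$ gives

$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_nb_n. \tag{3.4}$$

Fix $\varepsilon\in(0,1)$. Let $N\ge1$ be the bound of Theorem 3.1 for $K(u,R,\varepsilon R^2)$ and $\tau=\inf t_n$. By (1.3), there are indices $n_1<n_2<\cdots$ such that $\alpha_n\le\varepsilon^2/N$ for $n\ge n_1$ and

$$\varepsilon\le\sum_{n\in I_k}\alpha_n\le2\varepsilon,\qquad I_k=\{n_k,\dots,n_{k+1}-1\}.$$

For $n\in I_k$, (3.3) and nonexpansiveness give

$$\|x_{n+1}-T(t_{n_k}+\dots+t_n)x_{n_k}\|\le4R\varepsilon.$$

The comparison points lie on one orbit, at $\tau$-separated times, and within distance $R$ of $p$. They belong to $K(u,R,\varepsilon R^2)$ for at most $N$ indices. Thus $b_n\le5\varepsilon R^2$ for all but at most $N$ indices $n\in I_k$, and

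$$\sum_{n\in I_k}\alpha_nb_n\le10\varepsilon^2R^2+\varepsilon^2R^2.$$

By (3.4),

$$a_{n_{k+1}}\le e^{-\varepsilon}a_{n_k}+22\varepsilon^2R^2,\qquad a_n\le a_{n_k}+22\varepsilon^2R^2\quad(n\in I_k).$$

Since $1-e^{-\varepsilon}\ge\varepsilon/2$, it follows that $\limsup a_n\le66\varepsilon R^2$. Let $\varepsilon\to0$.

(b), (c) Choose $y\in C$ and $0=s_0<s_1<\cdots$ with $s_k-s_{k-1}\to\infty$ and $T(s_k)y\rightharpoonup u\notin\operatorname{Fix}(\mathcal T)$. For (b), take $t_n=s_n-s_{n-1}$. For (c), take $t_n=1$, $\alpha_{s_k}=1/(k+1)$ for $k\ge1$, and $\alpha_n=2^{-n}$ for all other $n$.

Suppose that $x_n\to q\in\operatorname{Fix}(\mathcal T)$. In (c), any strong limit is a fixed point by (3.2). Put $y_n=T(t_1+\dots+t_{n-1})y$ and $x_n'=T(t_n)x_n$, so that $x_n'\to q$. Then

$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+\alpha_nc_n,$$

where

$$c_n=2\langle x_n'-y_{n+1},u-x_n'\rangle+\alpha_n\|u-x_n'\|^2.$$

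The sequence $\{c_n\}$ is bounded. It tends to $-2\|u-q\|^2<0$ along all $n$ in (b), and along $n=s_k$ in (c). In both cases $\sum\alpha_nc_n=-\infty$, which is impossible. ∎

We now turn to (1.1) and (1.2). The property needed is

$$n_k\to\infty,\quad x_k\rightharpoonup w,\quad\|x_k-S_{n_k}x_k\|\to0\quad\Longrightarrow\quad w\in\operatorname{Fix}(\mathcal S), \tag{D}$$

for all sequences $\{x_k\}\subset C$. That properties of this kind give convergence is known; compare the coherent sequences of Bauschke and Combettes [20]. The work lies in establishing (D) without uniformity.

**Theorem 3.3.** Let $\mathcal S=\{S_n\}$ satisfy one of the following.

(a) Condition (P) holds, and $S_n=\sum_{k\ge0}\mu_n(k)T^k$, where $T:C\to C$ is nonexpansive with a fixed point and the $\mu_n$ are arbitrary probability vectors.

(b) Condition (P) holds, every $S_n$ is firmly nonexpansive, and $\operatorname{Fix}(\mathcal S)\neq\emptyset$.

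(c) For some $\tau>0$, every $S_n$ is a convex combination of mappings $T(t)$ with $t\ge\tau$, where $\mathcal T$ is a nonexpansive semigroup with a common fixed point and weakly convergent orbits.

Then (D) holds. Under the standing assumptions, (1.1) converges weakly to a point of $\Omega$, and (1.2) converges strongly to $P_\Omega x_1$. In case (c), $\operatorname{Fix}(\mathcal S)=\operatorname{Fix}(\mathcal T)$.

**Proof.** Suppose first that (D) holds. By Lemma 2.3, all weak cluster points of either scheme lie in $\Omega$. For (1.1), apply Lemma 2.1(ii). For (1.2), let $p=P_\Omega x_1$. Weak lower semicontinuity of the norm gives $\liminf\|x_n-x_1\|\ge\|p-x_1\|$, and (2.4) gives $x_n\to p$. It remains to prove (D).

*Case (a).* We may assume that some positive exponent occurs with positive weight. Replacing $T$ by a power, we may also assume that these exponents have greatest common divisor $1$.

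Fix $x\in C$. By (P) and Lemma 2.2, $\|S_nx-T^kS_nx\|\to0$ for each such exponent $k$. For $k>l$,

$$\|y-T^{k-l}y\|\le\|y-T^ky\|+\|y-T^ly\|.$$

Euclid's algorithm therefore yields

$$\|S_nx-TS_nx\|\to0\qquad(x\in C). \tag{3.5}$$

From now on we use only (3.5), which passes to subsequences. So, after relabeling, let $x_n\rightharpoonup w$ and $\|x_n-S_nx_n\|\to0$. It suffices to prove $Tw=w$. By Lemma 2.2,

$$\sum_k\mu_n(k)\|x_n-T^kx_n\|\to0. \tag{3.6}$$

If $\mu_n(0)\to1$, then $S_nw\to w$, and (3.5) gives $Tw=w$. Otherwise, pass to a subsequence with $\sup_n\mu_n(0)<1$. By (3.6), there are $k_n\ge1$ with $\|x_n-T^{k_n}x_n\|\to0$.

For fixed $s$, it follows that $\|x_n-T^{sk_n}x_n\|\to0$. Also $\phi(T^{sk_n}x_n)\le\phi(T^sx_n)\le\phi(x_n)$ for the functions (2.5). Hence $(x_n)$ is stationary for the semigroup $\{T^t\}$ along a free ultrafilter $\mathcal U$ on $\mathbb N$. We use the notation of Lemma 2.4, in which $w_0=w$.

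Apply von Neumann's mean ergodic theorem to the isometry $V(1)$ of Lemma 2.4(b), formed with any fixed point of $T$. The means $\frac1m\sum_{j<m}X_{l+j}$ converge in norm, uniformly in $l$, to a limit independent of $l$. Let $z$ be the image of this limit under $P$. By Lemma 2.4(a), there are $\eta_m\to0$ with

$$\Big\|\frac1m\sum_{j<m}T^{k+j}w_s-z\Big\|\le\varepsilon_s+\eta_m\qquad(k,s\ge0). \tag{3.7}$$

Lemma 2.1(iii) now shows that $z$ is within $\varepsilon_s$ of $\operatorname{Fix}(T)$ for every $s$. Thus $z\in\operatorname{Fix}(T)$. Put $\rho=\|X_0-z\|$.

Fix $s$, and write $g_k=T^kw_s$ and $h_n=S_nw_s=\sum_k\mu_n(k)g_k$. By Lemma 2.4(a) and (c),

$$\|w_s-z\|-\varepsilon_s\le\|g_k-z\|\le\|w_s-z\|\le\rho.$$

Therefore $\|h_n-z\|\le\rho$ and $\|g_k-z\|^2-\|g_{k+j}-z\|^2\le2\rho\varepsilon_s$. For $j<m$, nonexpansiveness gives

$$\|g_{k+j}-h_n\|\le\|g_k-h_n\|+m\|h_n-Th_n\|.$$

Both distances to $h_n$ are at most $2\rho$. Comparing their squares and expanding around $z$, we obtain

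$$\langle g_k-z,h_n-z\rangle\le\langle g_{k+j}-z,h_n-z\rangle+\rho\varepsilon_s+2\rho m\|h_n-Th_n\|.$$

Average over $j<m$, use (3.7), and sum with the weights $\mu_n(k)$. This gives

$$\|h_n-z\|^2\le\rho\big(2\varepsilon_s+\eta_m+2m\|h_n-Th_n\|\big).$$

Letting $n\to\infty$ with (3.5), and then $m\to\infty$, we find

$$\limsup_n\|S_nw_s-z\|\le\sqrt{2\rho\varepsilon_s}.$$

Finally, (3.6) implies $\|T^sx_n-S_nT^sx_n\|\to0$. Hence

$$\rho=\lim_{\mathcal U}\|T^sx_n-z\|\le\lim_{\mathcal U}\|S_nT^sx_n-S_nw_s\|+\sqrt{2\rho\varepsilon_s}\le\sigma_s+\sqrt{2\rho\varepsilon_s}.$$

As $s\to\infty$, we get $\rho\le\sigma$. By Lemma 2.4(c), $w=z\in\operatorname{Fix}(T)$.

*Case (b).* We prove a more general estimate, for use in the next theorem. Suppose that (P) holds, $\operatorname{Fix}(\mathcal S)\neq\emptyset$, and all $S_n$ are $\kappa$-averaged with $1/2\le\kappa\le1$. Put $a=\sqrt{2\kappa-1}$. We claim that, in the situation of (D), if $\|x_k-w\|\to M$, then

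$$\operatorname{dist}(w,\operatorname{Fix}(\mathcal S))\le aM. \tag{3.8}$$

For $\kappa=1/2$, this gives (D).

Pass to a subsequence with $S_{n_k}w\rightharpoonup q$ and $\|S_{n_k}w-q\|\to b$. By (P) and Lemma 2.1(i), $q\in\operatorname{Fix}(\mathcal S)$. Put $r=\|w-q\|$, so that $\|w-S_{n_k}w\|^2\to r^2+b^2$. Apply (2.2) to the pairs $(w,q)$ and $(w,x_k)$, and pass to the limit using (2.1):

$$b^2+\frac{1-\kappa}{\kappa}(r^2+b^2)\le r^2,\qquad r^2+(M-b)^2+\frac{1-\kappa}{\kappa}(r^2+b^2)\le M^2.$$

These inequalities say that $b\le ar$ and $r^2+b^2\le(1+a^2)bM$. If $r>0$, put $t=b/r\le a\le1$. Then

$$r\le(1+a^2)\frac{t}{1+t^2}M\le aM,$$

which proves (3.8).

*Case (c).* In the situation of (D), Lemma 2.2 provides $t_k\ge\tau$ with $\|x_k-T(t_k)x_k\|\to0$. Thus $T(lt_k)x_k\rightharpoonup w$ for every fixed integer $l\ge1$.

If $w\notin\operatorname{Fix}(\mathcal T)$, there is a single set $K(w,R,\varepsilon)$ with the following property: for every $m$, it contains $T(t_k)x_k,\dots,T(mt_k)x_k$ once $k$ is large. This contradicts Theorem 3.1. Hence $w\in\operatorname{Fix}(\mathcal T)\subset\operatorname{Fix}(\mathcal S)$. Applying this to constant sequences gives the reverse inclusion. ∎

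Without a common generating mapping or semigroup, the averaging constant $1/2$ in case (b) cannot be increased. The next theorem measures the failure.

**Theorem 3.4.** Let $1/2\le\kappa\le1$ and $\theta=1-1/(2\kappa)$. Take $F=0$ and $A=B=0$ in the standing assumptions, and let the $S_n$ be $\kappa$-averaged and satisfy (P). Put $d=\operatorname{dist}(x_1,\operatorname{Fix}(\mathcal S))$. Then every weak cluster point $w$ of $\{x_n\}$ satisfies

$$\operatorname{dist}(w,\operatorname{Fix}(\mathcal S))\le\begin{cases}\sqrt\theta\,d&\text{for (1.1)},\\ \theta\,d&\text{for (1.2)}.\end{cases}$$

Over all admissible $\{S_n\}$ and $\{\beta_n\}$, both constants are best possible, even for self-adjoint linear operators on $\ell_2$. In particular, for every $\kappa>1/2$, each scheme can converge weakly to a point that is not a common fixed point.

**Proof.** Let $p=P_{\operatorname{Fix}(\mathcal S)}x_1$ and $\delta=\operatorname{dist}(w,\operatorname{Fix}(\mathcal S))$, so that $\delta\le\|w-p\|\le d$. Choose a subsequence with $x_{n_k}\rightharpoonup w$ and $\|x_{n_k}-w\|\to M$. By (3.8), $\delta^2\le(2\kappa-1)M^2$.

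For (1.1), Lemma 2.3 and (2.1) give $M^2\le d^2-\delta^2$. Hence $\delta^2\le\theta d^2$.

For (1.2), they give $2M^2+\|w-p\|^2+\|w-x_1\|^2\le d^2$. Since $\|w-x_1\|\ge d-\delta$, we get $M^2\le\delta(d-\delta)$. Hence $\delta\le\theta d$.

*The operators.* Let $\kappa>1/2$ and $C=\ell_2$, with orthonormal basis $e_0,e_1,\dots$. For $m\ge1$, put $E_m=\operatorname{span}\{e_0,e_m,e_{m+1}\}$. Given a one-dimensional subspace $\ell\subset E_m$ with $\beta:=\|P_\ell e_0\|^2\in(0,\theta]$, define

$$S[m,\ell]=\begin{cases}(P_\ell-\beta I)/(1-\beta)&\text{on }E_m,\\ 0&\text{on }\operatorname{span}\{e_1,\dots,e_{m-1}\},\\ I&\text{on }\overline{\operatorname{span}}\{e_k:k\ge m+2\}.\end{cases}$$

This operator is self-adjoint with spectrum in $[1-2\kappa,1]$, so it is $\kappa$-averaged. By the choice of $\beta$, it maps $e_0$ into $\operatorname{span}\{e_m,e_{m+1}\}$.

Take any sequence $S_n=S[m_n,\ell_n]$ with $m_n\to\infty$. For $k\ge1$, we have $S_ne_k=0$ eventually. Hence $S_nx-\langle x,e_0\rangle S_ne_0\to0$ for every $x$. The vectors $S_ne_0$ tend weakly to $0$, and each $S_i$ fixes them for large $n$. Therefore (P) holds and $\operatorname{Fix}(\mathcal S)=\{0\}$. With $\beta_n=\|P_{\ell_n}e_0\|^2$, we also have

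$$z_n=P_{\ell_n}x_n\quad\text{whenever }x_n\in E_{m_n}.$$

We choose the lines in stages, with $m_n=m$ during stage $m$.

*Sharpness for (1.1).* Start from $x_1=\sqrt\theta\,e_0+\sqrt{1-\theta}\,e_1$, so that $d=1$. In stage $m$, use the lines spanned by $\sqrt\theta\,e_0+\sqrt{1-\theta}\,f$, where the unit vector $f$ turns from $e_m$ to $e_{m+1}$ in $N_m$ equal rotations. Here $\beta_n=\theta$.

Each step multiplies the norm by at least $\cos(\pi/(2N_m))$. Hence $\|x_n\|$ decreases to a limit $\gamma\ge1-\sum_m\pi^2/(8N_m)$, and $x_n\rightharpoonup\gamma\sqrt\theta\,e_0$. By choosing the $N_m$ large, we make $\gamma$ arbitrarily close to $1$.

*Sharpness for (1.2).* Start from $x_1=e_0$, so that $d=1$. Fix $0<b_0<\theta$ and put $c_0=\sqrt{b_0(1-b_0)}$. At first, use the line through $b_0e_0+c_0e_1$ repeatedly. Then $z_n=b_0e_0+c_0e_1$ and $x_{n+1}=(x_n+z_n)/2$. After finitely many steps, $x_n=be_0+ce_1$ with $(b,c)$ as close to $(b_0,c_0)$ as we wish.

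Now suppose that, in stage $m$, $x_n=be_0+cf$ for a unit vector $f\in\operatorname{span}\{e_m,e_{m+1}\}$. Let $f'$ be the image of $f$ under the quarter turn taking $e_m$ to $e_{m+1}$. For small $h>0$, put

$$\Delta=-2h^2e_0-\frac{2h^2(1-b)}{c}f+\omega f',$$

where $\omega>0$ is determined by $\|\Delta\|=h$. Then $\langle\Delta,x_n\rangle=\langle\Delta,e_0\rangle=-2h^2$. So $\Delta$ is orthogonal to both $x_n-x_1$ and $x_n+2\Delta$.

Let $\ell_n$ be spanned by $x_n+2\Delta$, so that $z_n=x_n+2\Delta$. The point $x_n+\Delta$ lies on the boundaries of $C_n$ and $Q_n$, and $x_1-(x_n+\Delta)$ is the sum of their outer normals $-\Delta$ and $x_1-x_n$. Hence $x_{n+1}=x_n+\Delta$.

This step decreases $b$, changes $(b,c)$ by $O(h^2)$, and turns $f$ through an angle $h/c+O(h^2)$ that depends continuously on $h$. The estimates are uniform near $(b_0,c_0)$. Thus $O(1/h_m)$ steps of size $h_m$, the last one shortened if necessary, turn $f$ from $e_m$ exactly to $e_{m+1}$ and change $(b,c)$ by $O(h_m)$.

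If $\sum_mh_m$ is small, then $(b,c)$ stays near $(b_0,c_0)$ and $\beta_n\in[b_0/2,\theta]$ throughout. Consequently $x_n\rightharpoonup b_\infty e_0$, with $b_\infty$ arbitrarily close to $b_0$. Since $b_0<\theta$ was arbitrary, the constant $\theta$ is sharp. ∎

## 4. Applications

We first determine the mappings for which Halpern's conditions (1.3) are sufficient. A mapping $T$ is *weakly asymptotically regular* if $T^nx-T^{n+1}x\rightharpoonup0$ for every $x\in C$.

**Theorem 4.1.** Let $T:C\to C$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$. The iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$

converges strongly for all $u,x_1\in C$ and all $\{\alpha_n\}$ satisfying (1.3) if and only if $T$ is weakly asymptotically regular. The limit is then $P_{\operatorname{Fix}(T)}u$.

**Proof.** Bruck [21] proved that, when $T$ has a fixed point, $T^nx$ converges weakly if and only if $T^nx-T^{n+1}x\rightharpoonup0$. Apply Theorem 3.2(a) and (c). ∎

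Next, uniform asymptotic regularity of a semigroup can be replaced by its pointwise version in both the explicit and the implicit anchored methods.

**Theorem 4.2.** Let $\mathcal T$ be a nonexpansive semigroup on $C$ with a common fixed point. Suppose that $\|T(t+s)x-T(t)x\|\to0$ as $t\to\infty$, for every $s$ and $x$. Let $u\in C$ and $\inf t_n>0$. Then (3.2) converges strongly to $p=P_{\operatorname{Fix}(\mathcal T)}u$ under (1.3). The sequence defined by

$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_n,\qquad\alpha_n\in(0,1),\quad\alpha_n\to0,$$

also converges strongly to $p$.

**Proof.** All orbits converge weakly by Lemma 2.1(i) and (ii), so Theorem 3.2(a) gives the first assertion. The implicit equation gives

$$\|x_n-p\|^2\le\langle u-p,x_n-p\rangle.$$

Hence $\{x_n\}$ is bounded and $x_n-T(t_n)x_n\to0$. By Theorem 3.3(c), its weak cluster points lie in $\operatorname{Fix}(\mathcal T)$. Thus the right-hand side has nonpositive upper limit. ∎

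**Remark 4.1.**

(i) In the proof of [1, Theorem 3.1], condition (U) serves only to place weak cluster points in $\operatorname{Fix}(\mathcal S)$, and (D) does the same. That theorem, with its additional parameters, therefore holds in all three cases of Theorem 3.3. Case (a) extends [1, Theorems 4.10 and 4.11] from Cesàro means to all means satisfying (P).

(ii) Averaged mappings with $\kappa<1$ and strongly nonexpansive mappings are asymptotically regular when they have a fixed point. Theorem 4.1 thus contains the Hilbert space cases of the results of [9–11] quoted above. Theorem 4.2 removes, in Hilbert spaces, the uniformity assumed in [3–5] for times tending to infinity. We make no claim about the Banach space versions.

(iii) Let $U$ be a linear contraction on $H$ with $U^n\to0$ weakly. Apply Theorem 3.1 to $U^*$ and $K=\{y:\|y\|\le1,\ \langle y,h\rangle\ge\varepsilon\}$. For all $k_1<\dots<k_m$, it gives

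$$\Big\|\frac1m\sum_{l=1}^mU^{k_l}h\Big\|\le\varepsilon+\frac{N\|h\|}{m}.$$

This is the Blum–Hanson property established in [14, 15].

(iv) Some ingredients of the proofs are classical. Step 3 of Theorem 3.1 uses the splitting of an isometry into its mixing part and a complement, followed by the computation of Blum and Hanson [13]. The slow rotation through successive coordinate planes in Theorem 3.4 is an idea from the examples of Genel and Lindenstrauss [22] and Hundal [23].

We close with an example showing that the new hypotheses are strictly weaker than the old ones.

**Example 4.1.** Let $T$ be the backward shift on $\ell_2$, given by $Te_0=0$ and $Te_{k+1}=e_k$, and put $S_n=T^n$. Since $S_nx\to0$, condition (P) holds. Condition (U) fails, because $\|S_ne_{n+1}-S_1S_ne_{n+1}\|=\sqrt2$. Moreover, for $n\ge2$ the unit vectors $x_n=n^{-1/2}\sum_{l=1}^ne_{ln}$ satisfy

$$\|x_n-S_nx_n\|=\sqrt{2/n},\qquad\|x_n-S_1x_n\|=\sqrt2.$$

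So (D) cannot be obtained by first proving $\|x_n-S_ix_n\|\to0$.

Now take the Cartesian product of $T$ with the averaged mapping of [22], which has an orbit that converges weakly but not strongly. The powers of the product satisfy (P) and fail (U), and they do not converge pointwise in norm. Theorems 3.1–3.3 still apply.

Finally, the forward shift is weakly asymptotically regular, although its powers fail even (P). It is covered by Theorems 3.3(c) and 4.1.
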